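# THE EXPONENT 2/3 IN THE EULER APPROXIMATION OF CONTROL PROBLEMS WITH MANY STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under smoothness, independence, and coercivity assumptions, Dontchev and Hager proved that the Euler approximation of a state constrained control problem has order 1 in $L^2$ and order $2/3$ in $L^\infty$. We determine how far the second exponent can be raised if the error constant may depend on the bounds in these assumptions, but not on the dimension or on the number $k$ of constraints. Let $\kappa\ge 52^2$ bound the condition number of the Gram matrix of the nearly active constraints. Then the best exponent lies between $\frac23+\frac1{90\sqrt\kappa}$ and $\frac23+\frac7{\sqrt\kappa}$. The limitation comes from explicit linear-quadratic problems with $O(\log(1/h))$ constraints, where $h$ is the mesh size, or from a single such problem in $\ell^2$. These problems also show that the constant in a first-order estimate must grow exponentially with $k$ in the worst case. We prove the complementary upper bound $c^kh\log(1/h)$.

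## 1. Introduction

Error estimates for Euler's method in constrained optimal control go back to Dontchev [2], who obtained order one in $L^2$ for convex problems. For nonlinear problems, order one in $L^\infty$ is known under control constraints [3] and under regular mixed constraints [8]. Pure state constraints were treated by Dontchev and Hager [5], whose error bounds are $O(h)$ in $L^2$ and $O(h^{2/3})$ in $L^\infty$. Their computations suggested that the second bound is not tight. Bonnans and Festa [1] later obtained order one in $L^\infty$, under a strong second-order condition or, for a scalar constraint, under a weaker condition and hypotheses on the junctions.

These results concern one fixed problem. Here we ask how much of the improvement from $2/3$ to $1$ is independent of the size of the problem. The question arises whenever a model is enlarged while its derivative bounds and its independence and coercivity constants stay fixed. We show that the $L^2$ estimate is independent of size. In $L^\infty$, the best size-independent exponent exceeds $2/3$ only by a quantity of order $\kappa^{-1/2}$ as the condition number $\kappa$ of the constraints grows. Thus no exponent above $2/3$ serves for all $\kappa$.

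There is no conflict with [1]. In our examples, the ratio of the error to $h$ is exponentially large in the number of constraints, so a multiple of $\log(1/h)$ constraints suffices to lose a power of $h$. We prove that this many are also necessary. With countably many constraints, one problem exhibits the loss on every sufficiently fine mesh.

We draw on several earlier ideas. The integrated multiplier, the treatment of the residual, and the discrete Lipschitz bound in Section 3 are adapted from [5], and the last goes back to Hager [6]. The fixed point argument is in the manner of Robinson [11]. We give these proofs because we need constants that are independent of the dimensions. The small gain over an energy estimate resembles Meyers' theorem for elliptic equations [9], and the scale $\kappa^{-1/2}$ resembles the Hölder exponent of Piccinini and Spagnolo [10]. Neither result is used.

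The examples consist of a chain of constraints, the $n$-th of which leaves its boundary for a time $4^{-n}$ and then touches it again. An error in one multiplier forces an error almost twice as large in the next, on an interval one quarter as long. The squared $L^2$ error is therefore passed to ever shorter intervals with almost no loss. The process stops when the height of the error is comparable to the length of the interval, which happens near $h^{2/3}$. We make this rigorous by testing the discrete optimality conditions with an explicit function.

Section 2 states the results. Section 3 proves the $L^2$ estimate and derives a system for the error. This system is analyzed in Sections 4 and 5, and the upper bounds follow in Section 6. Sections 7 and 8 contain the examples and the lower bound.

## 2. The problem and the main results

The control problem is

$$\text{minimize }\int_0^1\varphi(x,u)\,dt\quad\text{subject to}\quad \dot x=f(x,u),\quad x(0)=x^0,\quad g(x(t))\le0\ \text{ on }[0,1].\tag{1}$$

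The state and control lie in Euclidean spaces of any dimension, and $g$ has $k\ge1$ components. Vectors carry the Euclidean norm, and derivatives carry the induced operator norms. With $h=1/N$ and $t_i=ih$, the Euler approximation is

$$\text{minimize }h\sum_{i=0}^{N-1}\varphi(x_i,u_i)\quad\text{subject to}\quad x_{i+1}=x_i+hf(x_i,u_i),\quad x_0=x^0,\quad g(x_i)\le0\ \ (1\le i\le N).\tag{2}$$

We include the constraint at $i=N$, a variant allowed in [5]. If $\mu_i\ge0$ is the multiplier of $g(x_i)\le0$, we put $\nu_i^h=-\sum_{l>i}\mu_l$, so that $\nu^h_N=0$.

Let $H=\varphi+\psi\cdot f-\nu\cdot\nabla g\,f$. The following are the hypotheses of [5], with their constants collected in one number $\Lambda\ge1$.

**Smoothness.** Problem (1) has a local solution $(x^*,u^*)$ with multipliers $(\psi^*,\nu^*)$ such that, for $y^*=-g(x^*)$,

$$\dot\psi^*=-\nabla_xH,\qquad\psi^*(1)=0,\qquad\nabla_uH=0,$$
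$$\dot\nu^*\ge0,\qquad\nu^*(1)\le0,\qquad y^*\cdot\dot\nu^*=0,\qquad y^*(1)\cdot\nu^*(1)=0.$$

The norms of $x^*,\psi^*$ in $W^{2,\infty}$ and of $u^*,\nu^*$ in $W^{1,\infty}$ are at most $\Lambda$. On each ball of radius $1/\Lambda$ about a point $(x^*(t),u^*(t))$, the derivatives of $\varphi,f$ of orders $0$ to $2$, and those of $g$ of orders $0$ to $3$, are bounded by $\Lambda$ and have Lipschitz constant $\Lambda$.

Along this solution, let $A=\nabla_xf$, $B=\nabla_uf$, $K=\nabla g$, and $R=\nabla_{uu}H$. The nearly active set is $J(t)=\{j:y_j^*(t)\le1/\Lambda\}$.

**Independence.** No constraint is active at $t=0$, and $|(K(t)B(t))^\top v|\ge|v|/\Lambda$ for all $t$ and all $v$ supported in $J(t)$.

**Coercivity.** If $\dot\xi=A\xi+Bv$ and $\xi(0)=0$, then

$$\frac12\int_0^1\nabla^2_{(x,u)}H\,[(\xi,v),(\xi,v)]\,dt\ge\frac1\Lambda\|v\|_{L^2}^2.$$

Controls $v$ supported on short intervals show that $R(t)\ge I/\Lambda$. We define the Gram matrix

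$$W(t)=KBR^{-1}B^\top K^\top.$$

Let $\mathcal P(\Lambda,\kappa)$ be the class of problems, of all dimensions and all $k$, that satisfy the three assumptions and for which each nonempty block $W(t)_{J(t)J(t)}$ has spectral condition number at most $\kappa$. By compactness, independence of the active constraints extends to the nearly active ones. Hence every problem covered by [5] belongs to one of these classes.

**Theorem 2.1.** *There are $c$ and $\bar h>0$, depending only on $\Lambda$, with the following property. For every problem in $\mathcal P(\Lambda,\kappa)$ and every $h\le\bar h$, problem (2) has a strict local minimizer whose errors $e_i=|u_i^h-u^*(t_i)|+|\nu_i^h-\nu^*(t_i)|$, $0\le i<N$, satisfy*

$$\Big(h\sum_ie_i^2\Big)^{1/2}\le ch,\tag{3}$$

$$\max_ie_i\le c\,h^{2/(3-\sigma)},\qquad\sigma=\frac1{20\sqrt\kappa},\tag{4}$$

$$\max_ie_i\le c^k\,h\log(1/h).\tag{5}$$

Our main result is a lower bound. It holds even for the largest error in a single component of the control,

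$$E_h=\max_i\,\sup_j\,|(u_i^h-u^*(t_i))_j|.$$

**Theorem 2.2.** *Let $0<\varepsilon\le1/4$, and define $\theta>0$ by $\cosh\theta=1+7\varepsilon^2/8$. There are $\Lambda$, $c$, and $\bar h>0$, depending only on $\varepsilon$, such that for each integer $L\ge1$ the class $\mathcal P(\Lambda,169/\varepsilon^2)$ contains a linear-quadratic problem with $k=4L+1$ linear constraints and the following properties. For every $h$, problem (2) has exactly one local minimizer, and for every integer $M$ with $1\le M\le L$,*

$$h+E_h\ge\frac1c\min\left\{(2e^{-\theta})^Mh,\ \left(\frac{h}{M(2e^\theta)^M}\right)^{1/2}\right\}.\tag{6}$$

*In particular:*

*(a) for fixed $L$, $\ \liminf_{h\to0}\,(h+E_h)/h\ge2^{L/2}/c$;*

*(b) if $h\le\bar h$ and $L\ge\log(1/h)$, then $E_h\ge h^{2/3+0.51\varepsilon}$.*

*For $L=\infty$, the construction gives one problem in $\ell^2$ that satisfies the same assumptions and has $E_h\ge h^{2/3+0.51\varepsilon}$ for all $h\le\bar h$.*

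Call an exponent $\gamma$ *admissible for $\kappa$* if, for every $\Lambda$, there are $c$ and $\bar h>0$ such that each problem in $\mathcal P(\Lambda,\kappa)$ has a discrete local minimizer with $\max_i|u_i^h-u^*(t_i)|\le ch^\gamma$ whenever $h\le\bar h$. Let $\gamma(\kappa)$ be the supremum of the admissible exponents. Estimate (4), and part (b) with $\varepsilon=13/\sqrt\kappa$, give the following.

**Corollary 2.3.** *For $\kappa\ge52^2$,*

$$\frac23+\frac1{90\sqrt\kappa}\le\gamma(\kappa)\le\frac23+\frac7{\sqrt\kappa}.$$

By (5), a sequence of problems in one class with $k=o(\log(1/h))$ has error at most $h^{1-o(1)}$. The number of constraints needed in (b) therefore has the least possible order.

In Sections 3 through 6, the generic constant $c$ and all $O(\cdot)$ bounds depend only on $\Lambda$, and $h$ is small in terms of $\Lambda$. We fix $\rho\in(0,1/2]$, depending only on $\Lambda$, so that

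$$|y^*(t)-y^*(s)|\le\frac1{2\Lambda}\quad\text{when }|t-s|\le\rho.\tag{7}$$

## 3. The mean square estimate and the error system

Define

$$F_h(x,u)=-\int_0^1\nabla g\big(x+shf(x,u)\big)f(x,u)\,ds,\qquad H_h=\varphi+\psi\cdot f+\nu\cdot F_h.$$

The slacks $y_i=-g(x_i)$ satisfy $y_{i+1}=y_i+hF_h(x_i,u_i)$ exactly, and $H_0=H$. Near the solution, $F_h$ and its first two derivatives are bounded, Lipschitz, and within $O(h)$ of their values at $h=0$.

We regard the states as functions of the control sequence $u$. Sequences carry the inner product $\langle a,b\rangle=h\sum_{i<N}a_i\cdot b_i$, with norm $\|\cdot\|$. Put

$$\Gamma(u)_i=F_h(x_i,u_i),\qquad\mathcal L(u,\nu)=h\sum_i\varphi(x_i,u_i)+\langle\nu,\Gamma(u)\rangle.$$

Up to a term independent of $u$, this is the Lagrangian of (2). Its gradient is $(\nabla_u\mathcal L)_i=\nabla_uH_h(x_i,u_i,\psi_i,\nu_i)$, where

$$\psi_{N-1}=0,\qquad\psi_{i-1}=\psi_i+h\nabla_xH_h(x_i,u_i,\psi_i,\nu_i).$$

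**Lemma 3.1.** *Problem (2) has a strict local minimizer that satisfies (3) and $|x_i^h-x^*(t_i)|+|\psi_i^h-\psi^*(t_i)|\le ch$ for all $i$.*

*Proof.* Let $J'(t)=\{j:y_j^*(t)\le1/(2\Lambda)\}$. For a sequence $q$, put $y_i(q)=y^*(0)+h\sum_{l<i}q_l$, and let

$$\mathcal K=\{q:\ y_i(q)_j\ge0\text{ for }j\in J'(t_i),\ 1\le i\le N\}.$$

With the convention $\nu_N=0$, let $\mathcal V$ be the space of sequences $\nu$ whose increments $\mu_i=\nu_i-\nu_{i-1}$ are supported in $J'(t_i)$. By summation by parts, the normal cone $\mathcal N_{\mathcal K}(q)$ consists of those $\nu\in\mathcal V$ with $\mu_i\ge0$ and $\mu_i\cdot y_i(q)=0$. We shall solve

$$\nabla_u\mathcal L(u,\nu)=0,\qquad\nu\in\mathcal N_{\mathcal K}(\Gamma(u)).\tag{8}$$

*The residual.* Let $\hat u_i=u^*(t_i)$ and $\hat\nu_i=\nu^*(t_{i+1})$. By Gronwall's inequality, the associated states and adjoints are within $O(h)$ of $x^*$ and $\psi^*$. Hence $\nabla_u\mathcal L(\hat u,\hat\nu)=O(h)$.

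Define $\hat y_i$ by starting from $y^*(t_i)$ and, for $1\le i<N$, replacing component $j$ by zero whenever $\nu_j^*(t_{i+1})>\nu_j^*(t_i)$. In that case $y_j^*$ and $\dot y_j^*$ vanish together at a point of $(t_i,t_{i+1})$, so that

$$y_j^*(t_i)\le h\int_{t_i}^{t_{i+1}}|\ddot y_j^*|\,dt.$$

Minkowski's inequality gives $|\hat y_i-y^*(t_i)|\le ch^2$. Thus $\hat q_i=(\hat y_{i+1}-\hat y_i)/h$ satisfies $\hat q=\Gamma(\hat u)+O(h)$ and $\hat\nu\in\mathcal N_{\mathcal K}(\hat q)$.

*The linearization.* The operators $D=\Gamma'(\hat u)$ and $\mathcal H=\nabla_{uu}\mathcal L(\hat u,\hat\nu)$ have norm at most $c$. We claim that

$$\langle\mathcal Hv,v\rangle\ge\|v\|^2/c\quad\text{for all }v,\qquad\|D^\top\nu\|\ge\|\nu\|/c\quad\text{for }\nu\in\mathcal V.\tag{9}$$

We have $\langle\mathcal Hv,v\rangle=h\sum_i\nabla^2_{(x,u)}H_h[(\xi_i,v_i),(\xi_i,v_i)]$, where $\xi_i$ solves the linearized Euler recursion. Extend $v$ as a step function, and let $\xi(t)$ be the corresponding state in Coercivity. On $[t_i,t_{i+1}]$, the discrete and continuous Hessians differ by $O(h)$, and $|\xi_i-\xi(t)|\le c\sqrt h\|v\|$. The two quadratic forms therefore differ by at most $c\sqrt h\|v\|^2$, which proves the first inequality.

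For the second, the chain rule gives

$$(D^\top\nu)_i=-(KB)(t_i)^\top\nu_i+O\Big(h\sum_{l\ge i}|\nu_l|\Big).$$

By (7), the components of $\nu_l$ outside $J(t_i)$ are constant for $t_i\le t_l\le t_i+\rho$. They vanish if this range includes $l=N$. In either case, the vector of these components has norm at most $ch\sum_{l>i}|\nu_l|$. Independence now yields

$$|\nu_i|\le c|(D^\top\nu)_i|+ch\sum_{l>i}|\nu_l|,$$

and Gronwall's inequality completes the proof of (9).

Given $(a,b)$, consider the system

$$\mathcal Hv+D^\top(\nu-\hat\nu)=a,\qquad\nu\in\mathcal N_{\mathcal K}(\hat q+Dv+b).\tag{10}$$

By (9), these are the optimality conditions of a strictly convex quadratic program with linearly independent constraint gradients. So there is a unique solution, and it equals $(0,\hat\nu)$ when $(a,b)=0$. For the difference of two solutions, monotonicity of the normal cone and (9) give

$$\langle\mathcal H\delta v,\delta v\rangle\le\langle\delta a,\delta v\rangle+\langle\delta\nu,\delta b\rangle,\qquad\|\delta\nu\|\le c(\|\delta a\|+\|\delta v\|).$$

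Hence the solution is a Lipschitz function of $(a,b)$, with constant $c$.

*The fixed point.* Given $w=(v,\nu-\hat\nu)$, solve (10) with the data

$$a=\mathcal Hv+D^\top(\nu-\hat\nu)-\nabla_u\mathcal L(\hat u+v,\nu),\qquad b=\Gamma(\hat u+v)-\hat q-Dv.$$

If $\max_i|w_i|$ is small, Taylor's formula and Gronwall's inequality give

$$\|a\|+\|b\|\le c\big(h+\|w\|\max_i|w_i|\big)\le c\big(h+h^{-1/2}\|w\|^2\big).$$

For a suitable $c_0$ and small $h$, we obtain a continuous map of the ball $\|w\|\le c_0h$ into itself. Brouwer's theorem gives a solution of (8) that satisfies (3).

The bounds on the states and adjoints follow from Gronwall's inequality. They show that the constraints omitted from $\mathcal K$ hold strictly. Finally, $\nabla_{uu}\mathcal L(u^h,\nu^h)=\mathcal H+O(\sqrt h)$ is positive definite, so $u^h$ is a strict local minimizer. $\square$

Let $y^h$ be the piecewise linear interpolant of the discrete slacks. On $[t_i,t_{i+1})$, set $u^h(t)=u_i^h$ and $\nu^h(t)=\nu_i^h$, and set $\nu^h(1)=0$. On $[0,1)$, define

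$$z=y^h-y^*,\qquad\eta=\nu^h-\nu^*.$$

Outside $[0,1)$, extend $z$ continuously by constants and $\eta$ by zero. Then $z$ is Lipschitz, and $\eta$ is right-continuous and of bounded variation.

**Lemma 3.2.** *As measures on the real line,*

$$z_j\,d\eta_j\le0\quad\text{for every }j.\tag{11}$$

*For $s,t\in[0,1)$, with right derivatives at the mesh points,*

$$u^h-u^*=R^{-1}(KB)^\top\eta+O(h),\qquad\dot z=-W\eta+O(h),\tag{12}$$

$$|\eta(t)-\eta(s)|\le c(|t-s|+h).\tag{13}$$

*Proof.* Give $d\nu^*$ the mass $-\nu^*(1)$ at $t=1$. On $(0,1]$, complementarity implies

$$z_j\,d\eta_j=-y_j^h\,d\nu_j^*-y_j^*\,d\nu_j^h\le0.$$

The jump of $\eta$ at $0$ contributes nothing, since $z(0)=0$. This proves (11).

By Lemma 3.1, the state and adjoint errors are $O(h)$, while $u^h-u^*$ and $\eta$ are uniformly $O(\sqrt h)$. Taylor expansion of $\nabla_uH_h=0$ gives the first relation in (12). Expansion of $F_h$ gives $\dot z=-KB(u^h-u^*)+O(h)$, and hence the second.

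At an interior mesh point, (12) shows that $\dot y^h$ jumps by $-W(t_i)\mu_i+O(h)$. If $(\mu_i)_j>0$, then the nonnegative function $y_j^h$ vanishes at $t_i$, so its slope cannot decrease there. Consequently $\mu_i\cdot W(t_i)\mu_i\le ch|\mu_i|$. Since $\mu_i$ is supported in $J(t_i)$, it follows that $|\mu_i|\le ch$. This proves (13). $\square$

## 4. A weighted estimate

In this section and the next, $z$ is any Lipschitz function and $\eta$ is any right-continuous function of bounded variation. They have at most $k$ components, satisfy (11), and obey

$$\dot z=-W_0\eta+e.\tag{14}$$

Here $W_0$ is a constant symmetric matrix with least eigenvalue $\lambda\ge1/c$, norm at most $c$, and condition number at most $\kappa$. We write

$$\Phi(r)=\Big(\frac1r\int_{-r}^r|\eta|^2dt\Big)^{1/2}.$$

**Lemma 4.1.** *For $a<b$,*

$$-\int_a^b\dot z\cdot\eta\,dt\le\big(|\eta(a)|+|\eta(b)|\big)\int_a^b|\dot z|\,dt.$$

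*Proof.* Consider one component. If $z_j$ has a zero in $[a,b]$, then $|z_j|\le\int_a^b|\dot z_j|$ on that interval, while integration by parts and (11) give $-\int_a^b\dot z_j\eta_j\le-[z_j\eta_j]_a^b$. If $z_j$ has no zero there, then $\eta_j$ is monotone by (11), so $|\eta_j|\le|\eta_j(a)|+|\eta_j(b)|$. In both cases,

$$-\int_a^b\dot z_j\eta_j\,dt\le\int_a^b\big(|\eta_j(a)|+|\eta_j(b)|\big)|\dot z_j|\,dt.$$

Sum over $j$ and apply the Cauchy–Schwarz inequality under the integral. $\square$

**Lemma 4.2.** *Suppose that $|e|\le\delta+\frac\lambda2|\eta|$ on $[-\rho,\rho]$, and let $\sigma=1/(20\sqrt\kappa)$. Then*

$$\Phi(r)\le c\,r^{(\sigma-1)/2}\big(\Phi(\rho)+\delta\big)\qquad(0<r\le\rho).$$

*Proof.* Put $m=(\eta\cdot W_0\eta)^{1/2}$ and $F(r)=m(r)+m(-r)$. We have

$$|\eta|\le m/\sqrt\lambda,\qquad-\dot z\cdot\eta\ge\tfrac13m^2-c\delta^2,\qquad|\dot z|\le\tfrac32\sqrt{\kappa\lambda}\,m+\delta.$$

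Lemma 4.1 on $[-r,r]$ therefore gives

$$\int_0^rF^2\le2\int_{-r}^rm^2\le9\sqrt\kappa\,F(r)\int_0^rF+cr\delta\big(F(r)+\delta\big).\tag{15}$$

Let $I=\int_0^\rho r^{-\sigma}F^2\,dr$, which is finite because $F$ is bounded. Hardy's inequality [7] states that the averaging operator $G\mapsto r^{-1}\int_0^rG$ has norm at most $2$ on $L^2(0,\rho)$. Applied to $G(s)=s^{-\sigma/2}F(s)$, it yields

$$\int_0^\rho r^{-\sigma}\Big(\frac1r\int_0^rF\Big)^2dr\le4I.$$

Multiply (15) by $\sigma r^{-1-\sigma}$ and integrate over $(0,\rho)$. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$I-\rho^{-\sigma}\int_0^\rho F^2\le18\sigma\sqrt\kappa\,I+c\delta\sqrt I+c\delta^2.$$

Since $18\sigma\sqrt\kappa=9/10$, we obtain $I\le c(\Phi(\rho)+\delta)^2$. The lemma follows from $\Phi(r)^2\le cr^{\sigma-1}I$. $\square$

## 5. Dependence on the number of constraints

The next lemma shows that, apart from the effect of $e$, each constraint can amplify the error by at most a fixed factor.

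**Lemma 5.1.** *Suppose that $|e|\le\delta$ on $[-r_0,r_0]$, where $\delta>0$. Then, for $0<r\le r_0$,*

$$\Phi(r)\le c^k\big(\Phi(r_0)+\delta'\big),\qquad\delta'=\delta\big(1+\log(r_0/r)\big).$$

*Proof.* Let $d_j$ be the distance from $0$ to the zero set of $z_j$, replaced by the nearest point of $[r,r_0]$ if it lies outside that interval. If there is no zero, let $d_j=r_0$. List the distinct numbers among $r_0$, $r$, and the $d_j$ as $r_0>r_1>\dots>r_q=r$. Then $q\le k+1$.

Fix $l<q$. Let $Q=\{j:d_j\ge r_l\}$, let $P$ be its complement, and put

$$U_l=\Phi(r_l)+\sum_{j\in Q}\Phi(d_j)+\delta'.$$

We claim that

$$\Phi(r_{l+1})\le cU_l.\tag{16}$$

This is immediate if $r_{l+1}>r_l/4$, so assume that $s=r_{l+1}\le r_l/4$.

For $j\in Q$, the function $\eta_j$ is monotone on $(-d_j,d_j)$ by (11). It is therefore bounded by $\sqrt2\,\Phi(d_j)$ on the middle half of that interval. Hence both the supremum and the total variation of $\eta_Q$ on $[-r_l/2,r_l/2]$ are at most $cU_l$. This proves (16) if $P$ is empty.

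Otherwise, let $V=(W_0)_{PP}$, and define vectors with two extra components:

$$\xi=\big(V^{-1/2}z_P,\ \delta t,\ \delta r\big),\qquad p=\big(-V^{-1/2}(W_0\eta)_P,\ \delta,\ 0\big).$$

From (11) and (14),

$$|\dot\xi-p|\le c\delta,\qquad\xi\cdot dp\ge-c|\xi|\,|d\eta_Q|,\qquad|\xi|\ge\delta\sqrt{t^2+r^2}.\tag{17}$$

Let $G=p\cdot\xi/|\xi|$, and let $\Pi$ be the orthogonal projection onto $\xi^\perp$. Since $\Pi\dot\xi\cdot\Pi p\ge-|\dot\xi-p|^2/4$, we have

$$dG=\frac{\xi\cdot dp}{|\xi|}+\frac{\Pi\dot\xi\cdot\Pi p}{|\xi|}\,dt\ge-c|d\eta_Q|-\frac{c\delta\,dt}{\sqrt{t^2+r^2}}.$$

Thus $G$ decreases by at most $cU_l$ across any subinterval of $[-r_l/2,r_l/2]$. Each of the intervals $[-r_l/2,-r_l/4]$ and $[r_l/4,r_l/2]$ contains a point where $|\eta|\le2\Phi(r_l)$, and at such a point $|G|\le|p|\le cU_l$. It follows that $|G|\le cU_l$ on $[-s,s]$. Integration by parts and (17) now give

$$\int_{-s}^s\dot\xi\cdot p\,dt=\big[\,|\xi|G\,\big]_{-s}^s-\int_{(-s,s]}\xi\cdot dp\le cU_l\max_{[-s,s]}|\xi|.$$

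Each $z_j$ with $j\in P$ has a zero in $[-s,s]$. By Minkowski's inequality, the last maximum is at most $cs(\Phi(s)+\delta)$. Moreover, $\dot\xi\cdot p\ge|p|^2/2-c\delta^2$ and $|\eta|\le c(|p|+U_l)$ on $[-s,s]$. Therefore $\Phi(s)^2\le cU_l(\Phi(s)+U_l)$, which proves (16).

If $n_l$ indices have $d_j=r_l$, then (16) implies

$$U_{l+1}\le U_l+(1+n_{l+1})\Phi(r_{l+1})\le(1+c)^{1+n_{l+1}}U_l.$$

The exponents sum to at most $2k+1$, and $U_0\le(k+1)\Phi(r_0)+\delta'$. The lemma follows. $\square$

## 6. Proof of Theorem 2.1

Existence and (3) were proved in Lemma 3.1. By (12), it remains to bound $E=\sup|\eta|$.

Fix $\bar t\in[0,1)$ and let $J=J(\bar t)$. By (7), the components of $\eta$ outside $J$ are constant on $[\bar t-\rho,\bar t+\rho]\cap[0,1)$. By (3), the vector of these components has norm $O(h)$. If $J$ is nonempty, we retain only the components in $J$ and move $\bar t$ to the origin. Since $W$ is Lipschitz, (12) shows that (14) holds on $[-\rho,\rho]$ with

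$$W_0=W(\bar t)_{JJ},\qquad|e(t)|\le c\big(h+|t|\,|\eta_J(t)|\big).$$

Estimate (3) gives $\Phi(r)\le chr^{-1/2}$. Estimate (13) gives, in the original time variable,

$$|\eta(\bar t)|\le\Phi(r)+cr\qquad(h\le r\le\rho).\tag{18}$$

Decrease $\rho$, in terms of $\Lambda$ only, so that Lemma 4.2 applies with $\delta=ch$. Then

$$|\eta(\bar t)|\le c\big(hr^{(\sigma-1)/2}+r\big).$$

The choice $r=h^{2/(3-\sigma)}$ proves (4).

Next apply Lemma 5.1 with $r=h$ and $\delta=c(h+r_0E)$. Taking the supremum over $\bar t$ in (18), we obtain a constant $c_1\ge1/\rho$ such that

$$E\le c_1^k\Big(hr_0^{-1/2}+(h+r_0E)\log(1/h)\Big)\qquad(h\le r_0\le\rho).$$

Choose $r_0=(2c_1^k\log(1/h))^{-1}$. If $r_0\ge h$, the term containing $E$ is absorbed on the left, and (5) follows. If $r_0<h$, then $2c_1^kh\log(1/h)>1$, and (5) follows from $E\le c$. $\square$

## 7. A chain of constraints

From now on, $c$ depends only on $\varepsilon$. Coordinates and constraints are both indexed by the pairs $j=(n,l)$ with $1\le n\le L$ and $0\le l\le3$, together with $(L+1,0)$ if $L$ is finite. A term with any other index is zero. Define $S$ by

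$$\begin{aligned}(SX)_{n,l}&=X_{n,l}\qquad(l=0,1,2),\\ (SX)_{n,3}&=X_{n,0}-2X_{n+1,0}+\varepsilon\,(X_{n,3}-X_{n,1}+X_{n,2}).\end{aligned}$$

The last equation can be solved for $X_{n,3}$. Applying the Cauchy–Schwarz inequality to the four blocks $l=0,\dots,3$, we get

$$\|S\|^2\le13,\qquad\|S^{-1}\|^2\le13/\varepsilon^2.\tag{19}$$

The absolute row and column sums of $S$ and $S^{-1}$ are also at most $c$.

Let $T=1/2$, $\ell_n=4^{-n}$, $\omega_n=\varepsilon^2/(400n)$, and $b_n=(2+\varepsilon^2)\omega_n$. Define times $s_j$ and positive numbers $a_j$ as follows.

| $l$ | $s_{n,l}$ | $a_{n,l}$ |
|---|---|---|
| 0 | $T-\ell_n$ | $2\omega_n$ |
| 1 | $T-\ell_n/2$ | $6b_n/\varepsilon$ |
| 2 | $T-\ell_n/4$ | $(8b_n+4\omega_{n+1})/\varepsilon$ |
| 3 | $T-\ell_n$ | $\varepsilon\omega_n$ |

Since $a_{n,l}\le21\omega_n/\varepsilon$, the Euclidean norm of $a$ is bounded independently of $L$. Put $v_j=-a_js_j$. Let $d$ be the vector whose only nonzero entry is $d_{1,0}=-1$. The problem, with state $(X,\tau)$, is

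$$\begin{aligned}&\text{minimize }\int_0^1\Big(\tfrac12\big|u-v-\tau a-(1-\tau)d\big|^2+d\cdot X\Big)dt\\ &\text{subject to }\ \dot X=u,\quad\dot\tau=1,\quad X(0)=a/128,\quad\tau(0)=0,\quad SX(t)\ge0.\end{aligned}\tag{20}$$

Let $I_j=[1/8,s_j]$. Set $Z_{n,l}=I_{n,l}$ for $l\le2$, and $Z_{n,3}=I_{n,3}\cup\{T\}$.

**Lemma 7.1.** *The solution of (20) is $X_j^*(t)=\frac12a_j\operatorname{dist}(t,I_j)^2$. For $j=(n,l)$, the slack $y^*=SX^*$ and the multiplier satisfy*

$$y_j^*=0\ \text{ on }Z_j,\qquad y_j^*(t)\ge\omega_n\operatorname{dist}(t,Z_j)^2,\tag{21}$$

$$\dot\nu_j^*\ge\omega_n\ \text{ a.e. on }I_j,\qquad\dot\nu_j^*=0\ \text{ off }I_j,\qquad\nu_j^*(1)=0.\tag{22}$$

*The assumptions of Section 2 hold with $\kappa=169/\varepsilon^2$ and with $\Lambda$ independent of $L$.*

*Proof.* For $l\le2$, (21) follows from $a_j\ge2\omega_n$. For $l=3$ and $t\le1/8$, we have $y_j^*=\frac32b_n(t-1/8)^2$. For $l=3$ and $t\ge1/8$,

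$$y_j^*(t)=\tfrac12b_n\ell_n^2\,Y\Big(\frac{t-T}{\ell_n}\Big),\qquad Y(s)=(s+1)_+^2-6\big(s+\tfrac12\big)_+^2+8\big(s+\tfrac14\big)_+^2.$$

The function $Y$ equals $(s+1)_+^2$ for $s\le-1/2$, equals $3s^2$ for $s\ge-1/4$, and is concave in between. Thus it vanishes on $(-\infty,-1]\cup\{0\}$ and dominates the squared distance to that set. This proves (21).

Let $\chi_j$ be the indicator of $I_j$, and define

$$\begin{aligned}m_{n,3}&=\omega_n\chi_{n,3},&m_{n,0}&=a_{n,0}\chi_{n,0}-m_{n,3}+2m_{n-1,3},\\ m_{n,1}&=a_{n,1}\chi_{n,1}+\varepsilon m_{n,3},\qquad&m_{n,2}&=a_{n,2}\chi_{n,2}-\varepsilon m_{n,3}.\end{aligned}$$

Then $\nu^*(t)=-\int_t^1m$ satisfies (22), and $(S^\top m)_j=a_j\chi_j$. Hence $\ddot X^*=a-S^\top m$. Since $\dot X^*(1)=v+a$, integration gives

$$u^*(t)=v+ta-S^\top\nu^*(t).\tag{23}$$

The adjoint of $X$ is $(1-t)d$, so (23) is the condition $\nabla_uH=0$. The first-order conditions therefore hold. The cost is strictly convex as a function of $u$, so $u^*$ is the unique solution.

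Smoothness follows from the bounds on $a$ and $S$. Independence and the bound on $\kappa$ follow from (19), (21), and $W=SS^\top$. The variation of $\tau$ is zero, so the form in Coercivity is half the squared $L^2$ norm of the control variation. $\square$

The discretization of (20) is also strongly convex in $u$, and so it has exactly one local minimizer. The discrete adjoint of $X$ is $(1-t_{i+1})d$, whence

$$u_i^h=v+t_ia+hd-S^\top\nu_i^h.\tag{24}$$

Multipliers exist for $L=\infty$ as well. Indeed, $S$ is invertible, so the slacks $SX_i$ may be taken as independent variables. The partial derivatives of the cost with respect to them are then nonnegative and complementary to them.

Define $z$ and $\eta$ as in Section 3. Subtracting (23) from (24), we find that on $[t_i,t_{i+1})$,

$$u^h-u^*=-S^\top\eta+hd-(t-t_i)a,\qquad\dot z=S(u^h-u^*).\tag{25}$$

## 8. Proof of Theorem 2.2

By (25) and the bounds on row and column sums, there is a number $E=c(h+E_h)$ such that

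$$|\eta_j(t)|\le E,\qquad|\dot z_j(t)|\le E\quad\text{for all }j\text{ and }t.$$

Fix $M\le L$. We shall prove that

$$h\le c\,(2e^\theta)^M\big(ME^2+4^{-M}E\big).\tag{26}$$

One of the two terms on the right is then at least $h/2$, which gives (6).

Since $2\sinh(\theta/2)=\sqrt7\,\varepsilon/2$, we have

$$\theta\le\sqrt7\,\varepsilon/2<0.331,\qquad e^\theta<1.4,\qquad\sinh\theta\ge\varepsilon.$$

Put $\Delta=3E/\omega_{M+1}$. If $\Delta>1/8$, then $E\ge1/(cM)$, and (26) follows from $h\le1$. We may therefore assume that $\Delta\le1/8$.

*Location of the discrete contacts.* Let $j=(n,l)$ with $n\le M+1$. Each point of $I_j$ lies in a subinterval of $I_j$ of length $\Delta$. By (22), $\nu_j^*$ increases by at least $3E$ across this subinterval, so $\nu_j^h$ must jump in it. At the jump, $y_j^h=y_j^*=0$. Consequently

$$|z_j|\le E\Delta\quad\text{on }I_j.\tag{27}$$

Also, $z_j=y_j^h\ge0$ on $Z_j$. If $\nu_j^h$ jumps at $t$, then $y_j^h(t)=0$, and (21) gives

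$$\omega_n\operatorname{dist}(t,Z_j)^2\le y_j^*(t)=-z_j(t)\le E\operatorname{dist}(t,Z_j).$$

Thus

$$\operatorname{dist}(t,Z_j)\le\Delta\quad\text{at every jump of }\nu_j^h.\tag{28}$$

*The test function.* Let $\beta_n=2^n\sinh(n\theta)$ for $0\le n\le M$, and let $\beta_n=0$ for $n>M$. Define

$$q_{n,0}=2\beta_{n-1}-\beta_n,\qquad q_{n,1}=\varepsilon\beta_n,\qquad q_{n,2}=q_{n,3}=-\varepsilon\beta_n.$$

Then $|q_{n,l}|\le\frac12(2e^\theta)^n$. Define $\xi$, $\zeta$, and $\pi$ by

$$\xi(0)=0,\qquad\dot\xi_j=q_j\mathbf 1_{[s_j,T)},\qquad\zeta=S\xi,\qquad S^\top\pi=\dot\xi.$$

All their components with $n>M+1$ vanish. Multiplying the first equation in (25) by $\dot\xi$ and integrating, we obtain

$$\int_0^1\dot z\cdot\pi\,dt+\int_0^1\eta\cdot\dot\zeta\,dt\ \ge\ h\,d\cdot\xi(T)-h\sum_ja_j|q_j|(T-s_j).$$

Here $d\cdot\xi(T)=\beta_1/4\ge\varepsilon/2$. The last sum is at most

$$\frac{42\,\omega_1}{\varepsilon}\sum_{n\ge1}\Big(\frac{e^\theta}2\Big)^n\le\frac{100\,\omega_1}{\varepsilon}=\frac\varepsilon4.$$

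Therefore

$$\frac{\varepsilon h}4\le\int_0^1\dot z\cdot\pi\,dt+\int_0^1\eta\cdot\dot\zeta\,dt.\tag{29}$$

*The first integral.* Solving $S^\top\pi=\dot\xi$ gives

$$\begin{aligned}\pi_{n,3}&=-\beta_n\mathbf 1_{[s_{n,3},T)},&\pi_{n,0}&=-2\beta_{n-1}\mathbf 1_{[s_{n-1,0},\,s_{n,0})},\\ \pi_{n,1}&=-\varepsilon\beta_n\mathbf 1_{[s_{n,3},\,s_{n,1})},\qquad&\pi_{n,2}&=\varepsilon\beta_n\mathbf 1_{[s_{n,3},\,s_{n,2})}.\end{aligned}$$

For $l\le2$, both endpoints of the interval lie in $I_j$, where (27) applies. For $j=(n,3)$, we use (27) and $z_j(T)\ge0$ to get

$$\int_0^1\dot z_j\pi_j\,dt=\beta_n\big(z_j(s_j)-z_j(T)\big)\le\beta_nE\Delta.$$

Summation yields

$$\int_0^1\dot z\cdot\pi\,dt\le c\,(2e^\theta)^ME\Delta.\tag{30}$$

*The second integral.* The function $\zeta_{n,l}$ vanishes on $[0,s_{n,l}]$ and has Lipschitz constant at most $c(2e^\theta)^n$. At the remaining contact point,

$$\begin{aligned}\zeta_{n,3}(T)&=\ell_n\Big(q_{n,0}-\tfrac12q_{n+1,0}+\varepsilon\big(q_{n,3}-\tfrac12q_{n,1}+\tfrac14q_{n,2}\big)\Big)\\ &=\ell_n\Big(2\beta_{n-1}+\tfrac12\beta_{n+1}-\big(2+\tfrac74\varepsilon^2\big)\beta_n\Big).\end{aligned}$$

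Since $2+\frac74\varepsilon^2=2\cosh\theta$, this is zero for $n<M$. For $n=M$ and $n=M+1$, its modulus is at most $c\,4^{-M}(2e^\theta)^M$.

We have $\zeta(0)=0$ and $\eta(1)=0$, and $\zeta_j$ vanishes on the support $I_j$ of $d\nu_j^*$. Integration by parts therefore gives

$$\int_0^1\eta\cdot\dot\zeta\,dt=-\sum_j\int_{(s_j,1]}\zeta_j\,d\nu_j^h.$$

Because $\nu_j^*(s_j)=0$, the mass of $d\nu_j^h$ on $(s_j,1]$ equals $-\eta_j(s_j)$, which is at most $E$. By (28), this mass lies within distance $\Delta$ of $Z_j$. Hence

$$\int_0^1\eta\cdot\dot\zeta\,dt\le c\,(2e^\theta)^ME\big(\Delta+4^{-M}\big).\tag{31}$$

Since $\Delta\le cME$, inequalities (29)–(31) prove (26), and with it (6).

*Consequences.* For (a), take $M=L$, let $h\to0$, and use $2e^{-\theta}>\sqrt2$.

For (b), and for $L=\infty$, take

$$M=\left\lceil\frac{\log(1/h)}{\log8-\theta}\right\rceil.$$

For small $h$, this is at most $\log(1/h)$. Since $h\ge(8e^{-\theta})^{-M}$, the minimum in (6) is at least $4^{-M}/\sqrt M$. Thus

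$$h+E_h\ge\frac{h^\gamma}{c\sqrt{\log(1/h)}},\qquad\gamma=\frac{\log4}{\log8-\theta}=\frac23+\frac{2\theta}{3(\log8-\theta)}\le\frac23+0.505\,\varepsilon.$$

As $\gamma<\frac23+0.51\varepsilon<1$, it follows that $E_h\ge h^{2/3+0.51\varepsilon}$ for all $h$ small in terms of $\varepsilon$. $\square$

**Remark 8.1.** The proof uses the inequality $y_j^h\ge0$ only on $Z_j\subset[0,1/2]$. For $N\ge2$, the lower bound therefore also holds when the constraint at $i=N$ is omitted, as in the main formulation of [5].

**Remark 8.2.** The norm in (3) cannot be replaced by the $L^p$ norm for any $p>2$. In case (b) with $L$ finite, (12) and (13) show that the control error exceeds $E_h/2$ on an interval of length $E_h/c$. Its $L^p$ norm is thus at least $c^{-1}h^{(2/3+0.51\varepsilon)(1+1/p)}$. This exponent is less than one when $\varepsilon$ is small. For constants independent of the size of the problem, $L^2$, the space in which the stability theory of [4] and the error analysis of [5] are carried out, is therefore the last Lebesgue space with first-order accuracy on every class $\mathcal P(\Lambda,\kappa)$.
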